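\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\tX}{\tilde{X}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Policy Gradient in Continuous Time and Space:\\ A Short Proof along a Single State Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the policy gradient (PG) theorem of \citet{jz} for controlled diffusions. Existing proofs either treat the gradient as a classical solution of a second partial differential equation, or compare the state processes of two policies. We instead subtract two Bellman equations and apply It\^o's formula along the state process of the unperturbed policy. Dominated convergence then gives both the existence of the gradient and its representation. Apart from a local boundedness convention, we need less regularity in the policy parameter than the original derivation uses implicitly. We show by examples that some regularity of this kind is indispensable.
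\end{abstract}

\section{Introduction}

A policy gradient (PG) theorem says that the effect of changing a policy can be computed from trajectories of the \emph{unchanged} policy. For Markov decision processes (MDPs) this is classical; see \citet{sutton}. For controlled diffusions, in the exploratory formulation of \citet{wzz}, it is the main result of \citet[Theorem 2]{jz}.\footnote{We follow the numbering of the arXiv version. The result is Theorem 5 in the journal version.} The gradient of the value function is the expected integral of the score of the policy against the temporal difference (TD) increment, plus a term due to the regularizer.

Two kinds of proof are available. \citet{jz} differentiate the Bellman equation in the policy parameter, regard the outcome as a partial differential equation (PDE) for the gradient, and solve it by a Feynman--Kac formula. This presupposes that the gradient exists, that it is twice differentiable in the state, and that mixed derivatives up to order three commute. A related sensitivity formula for parameterized diffusions is due to \citet{gm}.

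The second kind starts from a \emph{performance difference} formula, as in \citet{kl} for MDPs. It was developed in continuous time by \citet{zty}, and is used by \citet{cgz} for deterministic policies, \citet{ghyz} for jump-diffusions, \citet{bhyz} for mean-field control, and \citet{hqzz} for models with unbounded coefficients. There the current value function is evaluated along the \emph{perturbed} state process. One must then show that the law of this process converges, typically by stability estimates for stochastic differential equations (SDEs).

This paper evaluates the \emph{perturbed} value function along the \emph{current} state process. The probability measure then stays fixed, so there is no stability to prove, and only difference quotients appear, so there is no PDE for the gradient. The underlying identity is not new. It is the performance difference formula with the two policies exchanged, a form of Duhamel's principle that is familiar from the perturbation theory of Markov chains \citep{schweitzer,cc}. Our contribution is to show that this form, used up to an exit time and with the limits taken in the right order, proves the theorem of \citet{jz} in a few lines. The volatility may be controlled and degenerate, the regularizer is general, and no growth condition is placed on the state derivatives of the value function.

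One qualification should be made at the outset. With only its printed hypotheses the theorem is false, as Section \ref{sec:examples} shows. We prove it under those hypotheses together with a part of what the original derivation uses without saying so, where we understand the derivatives taken in that derivation to be locally bounded.

The paper is organized as follows. Section \ref{sec:setup} states the problem and the hypotheses. Section \ref{sec:main} presents the main result. Section \ref{sec:extension} trades one hypothesis on the value function for a hypothesis on the coefficients. Section \ref{sec:examples} contains the examples and Section \ref{sec:conclusion} concludes. The appendices give the discrete-time analogue and the proofs. The proof of the main result does not use Sections \ref{sec:extension} and \ref{sec:examples}.

\section{Problem Formulation and Preliminaries}
\label{sec:setup}

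We write $\circ$ for the Euclidean inner product of vectors, matrices, or tuples of these, and $\|X\|$ for the supremum norm of a path. Let $Q=[0,T)\times\R^d$ and $\bar Q=[0,T]\times\R^d$, and let $\Phi\subset\R^{L}$ be an open set of parameters. A function of $(t,x,\phi)$ is \emph{locally bounded} if it is bounded on compact subsets of $Q\times\Phi$. Polynomial growth means growth in $x$, uniformly in $t$. All the given functions are Borel measurable, and constants $C,\mu$ may change from line to line.

The state follows
\begin{equation}
\label{eq:sde}
\dd X_s=b(s,X_s,a_s)\dd s+\sigma(s,X_s,a_s)\dd W_s,\qquad X_t=x,
\end{equation}
where $W$ is a Brownian motion and the action $a_s$ lies in $\A$. The generator for a fixed action is $\mathcal L^av=\partial_tv+b\circ\partial_xv+\frac12\sigma\sigma^\top\circ\partial_x^2v$. We are given a running reward $r(t,x,a)$, a terminal reward $h(x)$, a discount rate $\beta\ge0$, a temperature $\gamma\ge0$ and a regularizer $p$. For $\phi\in\Phi$, the policy $\bpi^\phi(\cdot|t,x)$ is a probability density on $\A$. Put $p^\phi(t,x,a)=p\big(t,x,a,\bpi^\phi(\cdot|t,x)\big)$ and, suppressing $(t,x)$,
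\[
b^\phi=\int_\A b\,\bpi^\phi\dd a,\qquad
\Sigma^\phi=\int_\A\sigma\sigma^\top\bpi^\phi\dd a,\qquad
f^\phi=\int_\A(r+\gamma p^\phi)\bpi^\phi\dd a .
\]
The exploratory state process and the value function are defined by
\begin{gather}
\dd\tX_s=b^\phi(s,\tX_s)\dd s+\sqrt{\Sigma^\phi(s,\tX_s)}\,\dd\tilde W_s,\qquad \tX_t=x,\label{eq:relaxed}\\
J^\phi(t,x)=\E\bigg[\int_t^Te^{-\beta(s-t)}f^\phi(s,\tX_s)\dd s+e^{-\beta(T-t)}h(\tX_T)\bigg],\label{eq:value}
\end{gather}
where $\tilde W$ is a $d$-dimensional Brownian motion. The object of interest is $g(t,x;\phi)=\partial_\phi J^\phi(t,x)$.

Let $S^\phi=\partial_\phi\log\bpi^\phi$ be the score and let $q^\phi=\partial_\phi p^\phi$, both set to zero where $\bpi^\phi=0$. Define
\[
\check r^\phi=\big[\mathcal L^aJ^\phi+r+\gamma p^\phi-\beta J^\phi\big]S^\phi+\gamma q^\phi,\qquad
R^\phi=\int_\A\check r^\phi\bpi^\phi\dd a,\qquad
I^\phi=\int_\A|S^\phi|^2\bpi^\phi\dd a .
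\]

The first assumption lists the printed hypotheses of \citet{jz} that we use. Their Lipschitz conditions are not needed.

\begin{assumption}
\label{ass:printed}
\leavevmode
\begin{enumerate}[(i)]
\item $b,\sigma,r,h$ are continuous, $|b|+|\sigma|\le C(1+|x|)$, and $h$ has polynomial growth.
\item For each $\phi$, equation \eqref{eq:relaxed} has a weak solution, unique in law, from every $(t,x)$, and $\int_\A|r+\gamma p^\phi|\bpi^\phi\dd a$ has polynomial growth.
\item For each $\phi$, $J^\phi\in C^{1,2}(Q)\cap C(\bar Q)$.
\item $\bpi^\phi(a|t,x)$ is smooth in $\phi$, each $I^\phi$ is continuous in $(t,x)$, and $\int_\A|\check r^\phi|\bpi^\phi\dd a\le C(1+|x|^\mu)$ on $Q\times\Phi$.
\end{enumerate}
\end{assumption}

The second assumption concerns the dependence on $\phi$. We collect the averaged coefficients, and the quantities that they multiply in the Bellman equation, into
\[
c^\phi=\big(b^\phi,\tfrac12\Sigma^\phi,f^\phi\big),\qquad D^\phi=\big(\partial_xJ^\phi,\partial_x^2J^\phi,1\big).
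\]

\begin{assumption}
\label{ass:implicit}
\leavevmode
\begin{enumerate}[(i)]
\item $c^\phi$ is continuous on $Q$ and differentiable in $\phi$, and $\partial_\phi c^\phi$ is locally bounded. The integrals defining $c^\phi$, and the identity $\int_\A\bpi^\phi\dd a=1$, may be differentiated in $\phi$ under the integral sign.
\item $D^\phi$ is locally bounded, and is continuous in $\phi$ at each point of $Q$.
\item For each $\phi$, the quotients $|J^\psi-J^\phi|/|\psi-\phi|$ stay bounded on compact subsets of $Q$ as $\psi\to\phi$. Their pointwise upper limit is at most some $\ell\in C(\bar Q)$ of polynomial growth with $\ell(T,\cdot)=0$.
\end{enumerate}
\end{assumption}

Each part corresponds to a step in \citet[Section 3.2]{jz}. They use the Bellman equation in the classical sense, which together with their admissibility conditions makes $c^\phi$ continuous, and they differentiate it term by term under the action integral. This is (i). They commute $\partial_\phi$ with $\mathcal L^a$, so they take $D^\phi$ to be differentiable in $\phi$, whereas (ii) asks only for continuity. Finally, they apply their Feynman--Kac lemma to $g$, which requires $g(\cdot,\cdot;\phi)$ to be continuous on $\bar Q$ with polynomial growth. This gives (iii) with $\ell=|g|$. What we add is that the $\phi$-derivatives taken in these steps are locally bounded, which is automatic when they are jointly continuous.

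The PG formula is written in terms of sampled actions. Of the properties that \citet{jz} postulate for them, we need only the following.

\begin{definition}
\label{def:sample}
A sample process of $\bpi^\phi$ from $(t,x)$ is a solution $(X,a)$ of \eqref{eq:sde}, with $a$ progressively measurable, such that for almost every $s\in[t,T]$ the state $X_s$ has the law of $\tX_s$, and $a_s$ has conditional density $\bpi^\phi(\cdot|s,X_s)$ given $X_s$.
\end{definition}

Besides It\^o calculus, we use two textbook facts. First, an SDE with locally bounded measurable coefficients that is weakly well posed from every initial point has the Markov property \citep[Chapters 6 and 10]{sv}. Second, linear growth of the coefficients implies
\begin{equation}
\label{eq:moment}
\E\|\tX\|^\mu\le C_\mu(1+|x|^\mu),\qquad \mu\ge1;
\end{equation}
see \citet[Problem 5.3.15]{ks}. By Assumption \ref{ass:printed}(i), $C_\mu$ does not depend on $(t,\phi)$.

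For $(t,x)\in Q$ and integers $n>\max\{|x|,1/(T-t)\}$, set
\[
K_n=[t,T-1/n]\times\{y:|y|\le n\},\qquad \tau_n=\inf\{s\ge t:|\tX_s|\ge n\}\wedge(T-1/n).
\]
We use the same symbol $\tau_n$ for the corresponding exit time of any other continuous process. On every path, $\tau_n\uparrow T$. For $v\in C^{1,2}(Q)$ put
\[
\G^\phi v=\partial_tv-\beta v+b^\phi\circ\partial_xv+\tfrac12\Sigma^\phi\circ\partial_x^2v .
\]
The coefficients and the derivatives of $v$ are bounded on $K_n$. Hence, for any stopping time $\tau\in[t,\tau_n]$, It\^o's formula gives
\begin{equation}
\label{eq:dynkin}
v(t,x)=\E\bigg[e^{-\beta(\tau-t)}v(\tau,\tX_\tau)-\int_t^\tau e^{-\beta(s-t)}\G^\phi v(s,\tX_s)\dd s\bigg].
\end{equation}

\section{From Two Bellman Equations to the Policy Gradient}
\label{sec:main}

We first record the Bellman equation for a fixed policy, and then subtract two copies of it.

\subsection{Policy Evaluation}

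The following lemma is standard. Since $J^\phi$ is assumed to be smooth, its proof needs no theory of viscosity solutions.

\begin{lemma}
\label{lem:bellman}
Under Assumptions \ref{ass:printed} and \ref{ass:implicit}(i), $\G^\phi J^\phi+f^\phi=0$ on $Q$ for every $\phi$. Equivalently, $\partial_tJ^\phi-\beta J^\phi+c^\phi\circ D^\phi=0$.
\end{lemma}

\subsection{Policy Gradient}

Take two parameters $\phi$ and $\psi$. Using Lemma \ref{lem:bellman} first at $\phi$ and then at $\psi$, we get
\begin{equation}
\label{eq:key}
\G^\phi(J^\psi-J^\phi)=\partial_tJ^\psi-\beta J^\psi+c^\phi\circ D^\psi=-(c^\psi-c^\phi)\circ D^\psi .
\end{equation}
Thus $J^\psi-J^\phi$ satisfies the Bellman equation of the current policy $\bpi^\phi$, with running reward $(c^\psi-c^\phi)\circ D^\psi$ and no terminal reward. To first order this reward is $R^\phi\circ(\psi-\phi)$. Indeed, integrate the definition of $\check r^\phi$ against $\bpi^\phi$ and use Assumption \ref{ass:implicit}(i). The term $\partial_tJ^\phi-\beta J^\phi$ drops out because $\int_\A S^\phi\bpi^\phi\dd a=0$, and what remains is
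\begin{equation}
\label{eq:R}
R^\phi_i=\partial_{\phi_i}c^\phi\circ D^\phi,\qquad i=1,\dots,L.
\end{equation}

It remains to insert \eqref{eq:key} in \eqref{eq:dynkin} and pass to the limit. The order of the limits matters, because nothing is known about the size of $D^\psi$ at infinity or near $T$. We let $\psi\to\phi$ first, on the compact set $K_n$. When we then let $n\to\infty$, only $R^\phi$ and $\ell$ are left, and both have polynomial growth.

\begin{theorem}
\label{thm:pg}
Under Assumptions \ref{ass:printed} and \ref{ass:implicit}, $J^\phi(t,x)$ is differentiable in $\phi$ for all $(t,x)\in\bar Q$, and
\begin{equation}
\label{eq:averaged}
g(t,x;\phi)=\E\int_t^Te^{-\beta(s-t)}R^\phi(s,\tX_s)\dd s .
\end{equation}
Moreover, for every sample process $(X,a)$ of $\bpi^\phi$ from $(t,x)$,
\begin{equation}
\label{eq:pg}
\begin{aligned}
g(t,x;\phi)=\E\int_t^Te^{-\beta(s-t)}\Big\{&\partial_\phi\log\bpi^\phi(a_s|s,X_s)\Big(\dd J^\phi(s,X_s)\\
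&+\big[(r+\gamma p^\phi)(s,X_s,a_s)-\beta J^\phi(s,X_s)\big]\dd s\Big)+\gamma q^\phi(s,X_s,a_s)\dd s\Big\}.
\end{aligned}
\end{equation}
In \eqref{eq:pg}, for $t<T$, the symbol $\E\int_t^T$ means $\lim_{n}\E\int_t^{\tau_n}$. It is an ordinary expectation if $I^\phi|\partial_xJ^\phi|^2$ has polynomial growth.
\end{theorem}

Formula \eqref{eq:pg} is the representation of \citet{jz}. Their proof also obtains the expectation as a limit along exit times, and Subsection \ref{sec:ex3} shows that this cannot be avoided. The passage from \eqref{eq:averaged} to \eqref{eq:pg} by It\^o's formula is their idea. Our simplification lies in the proof of \eqref{eq:averaged}.

Sample processes need not exist, since drawing actions at every instant raises measurability problems \citep{bt,joz}. Formula \eqref{eq:averaged} is unaffected by this. One may also model sampling by martingale measures \citep{em,bt}, replacing the noise in \eqref{eq:relaxed} by $\int_\A\sigma(s,\tX_s,a)M(\dd a,\dd s)$, where the components of $M$ are mutually orthogonal continuous martingale measures with intensity $\bpi^\phi(a|s,\tX_s)\dd a\,\dd s$. Then \eqref{eq:pg} is read with the score inside the action integrals, and the proof covers this reading as well.

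\section{Extension to Less Regular Value Functions}
\label{sec:extension}

Assumption \ref{ass:implicit}(ii) is what allows us to keep the state process fixed. The performance difference proofs cited above do not impose it. It can be dropped if the other factor in \eqref{eq:R} is continuous. For this we return to the usual order of the two policies,
\begin{equation}
\label{eq:swap}
\G^\psi(J^\psi-J^\phi)=-(c^\psi-c^\phi)\circ D^\phi ,
\end{equation}
which is \eqref{eq:key} with $\phi$ and $\psi$ exchanged. No quantitative stability estimate is needed even then. The classical compactness argument of \citet[Chapter 11]{sv} suffices, and gives an exact criterion.

\begin{theorem}
\label{thm:iff}
Let Assumptions \ref{ass:printed} and \ref{ass:implicit}(i) hold, and let $\partial_\phi c^\phi$ be continuous on $Q\times\Phi$. Then the conclusions of Theorem \ref{thm:pg} hold if and only if, for each $\phi$, there are constants $C,\mu$ such that
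\begin{equation}
\label{eq:lip}
|J^\psi(t,x)-J^\phi(t,x)|\le C|\psi-\phi|(T-t)(1+|x|^\mu)
\end{equation}
for all $(t,x)\in\bar Q$ and all $\psi$ in a neighborhood of $\phi$. In particular, they hold if, for each $\phi$, both $D^\phi$ and the supremum of $|\partial_\psi c^\psi|$ over a neighborhood of $\phi$ have polynomial growth.
\end{theorem}

The ``only if'' part uses Assumption \ref{ass:printed} alone, and \eqref{eq:lip} implies Assumption \ref{ass:implicit}(iii). Hence Assumption \ref{ass:implicit}(iii) excludes no model in which the PG theorem is true.

\section{Examples}
\label{sec:examples}

The three examples below explain the qualifications in Theorem \ref{thm:pg}. All have $d=1$ and $\beta=0$, and all satisfy the printed hypotheses of \citet{jz}, including their Lipschitz conditions.

\subsection{Differentiation under the Action Integral}

Let $\A=\R$, $\Phi=(-1,1)$, $b=\sigma=h=0$, $\gamma=0$ and $r=a$. Put $\rho(a)=\frac12(1+a^2)^{-3/2}$. Choose an odd $\kappa\in C_c^\infty(\R\setminus\{0\})$ with $|\kappa|\le\rho/2$ and $m=\int u\kappa(u)\dd u>0$, and set
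\[
\bpi^\phi(a)=\rho(a)+|\phi|^3\kappa(\phi a).
\]
Since $|\phi|^3\rho(\phi a)\le\rho(a)$, this is a density between $\rho/2$ and $3\rho/2$. For fixed $a$ its second term vanishes near $\phi=0$, so it is smooth in $\phi$. Its mean is $m\phi$, and hence $J^\phi=m\phi(T-t)$.

We have $\partial_\phi\bpi^\phi(a)=\phi|\phi|\lambda(\phi a)$, where $\lambda(u)=3\kappa(u)+u\kappa'(u)$. Therefore $I^\phi$ is a finite constant for each $\phi$, and
\[
\int|\check r^\phi|\bpi^\phi\dd a=\int|a-m\phi|\,|\partial_\phi\bpi^\phi|\dd a\le\int(|u|+m)|\lambda(u)|\dd u .
\]
At $\phi=0$ the score vanishes, so the right-hand side of \eqref{eq:pg} is zero, while $g=m(T-t)$. The only part of Assumption \ref{ass:implicit} that fails is the interchange in (i).

\subsection{Continuity in the Parameter}

Let $\A=[-1,1]$, $\Phi=(-\frac16,\frac16)$, $b=a$, $\sigma=r=h=0$ and $\gamma=1$. The policy $\bpi^\phi(a)=(1+3\phi a)/2$ has mean $\phi$. Choose $\kappa\in C_c^\infty(\R)$ with support in $(0,T)$ and integral one. Let the regularizer depend on the policy through its mean, with $p^\phi=\phi\kappa(x/\phi)$ and $p^0=0$. For fixed $x$ this vanishes near $\phi=0$, and $q^\phi$ is bounded. We have $J^0=0$ and
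\[
J^\phi(t,x)=\phi\int_0^{T-t}\kappa(x/\phi+u)\dd u,\qquad\phi\ne0 .
\]
The integrand vanishes unless $|x/\phi|\le T$, so \eqref{eq:lip} holds. Also $\check r^\phi=(a-\phi)\partial_xJ^\phi S^\phi+q^\phi$ is uniformly bounded. Thus Assumptions \ref{ass:printed}, \ref{ass:implicit}(i) and \ref{ass:implicit}(iii) are satisfied. However, $J^\phi(0,0)=\phi$ and $\check r^0=0$, so \eqref{eq:averaged} fails. Assumption \ref{ass:implicit}(ii) can therefore be replaced, as in Theorem \ref{thm:iff}, but not simply deleted.

\subsection{Localization of the Expectation}
\label{sec:ex3}

Let $\A=\Phi=\R$, $b=r=0$, $\gamma=0$, $\sigma=1$ and $h(x)=x$. Let $\bpi^\phi(\cdot|t,x)$ be normal with mean $\phi\exp(x^4-\phi^2x^6)$ and variance one. Then $J^\phi=x$, $\check r^\phi=0$, and both assumptions hold. At $\phi=0$ and $t=x=0$, a sample process is $X=W$, $a_s=Z$, where $Z$ is standard normal and independent of $W$. The integral in \eqref{eq:pg} equals $Z$ times
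\[
\int_0^Te^{W_s^4}\dd W_s=\int_0^{W_T}e^{y^4}\dd y-2\int_0^TW_s^3e^{W_s^4}\dd s .
\]
Consider the path that vanishes at $0$ and $T$, equals $N+1$ on $[T/3,2T/3]$, and is linear in between. By the Cameron--Martin formula, $W$ stays within distance one of this path with probability at least $e^{-CN^2}$ for $N\ge1$. On that event the expression above is at most $C-\frac23TN^3e^{N^4}$. Hence the integral in \eqref{eq:pg} has no ordinary expectation.

\section{Conclusion}
\label{sec:conclusion}

The PG formula involves the state process of one policy only, and its proof can be arranged in the same way. Once the Bellman equation is known, the subtraction \eqref{eq:key}, It\^o's formula and dominated convergence are all that is needed. We have not determined whether the necessary condition \eqref{eq:lip} already follows from the other hypotheses of Theorem \ref{thm:iff}.

\appendix

\section*{Appendix A. The Discrete-Time Analogue}

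Consider a finite MDP with discount factor $\alpha\in(0,1)$, whose transition matrix $P^\phi$ and reward vector $f^\phi$ are differentiable in $\phi$. Subtracting two copies of $J^\phi=f^\phi+\alpha P^\phi J^\phi$ gives
\[
(\mathrm{Id}-\alpha P^\phi)(J^\psi-J^\phi)=f^\psi-f^\phi+\alpha(P^\psi-P^\phi)J^\psi .
\]
The matrix on the left does not depend on $\psi$. Continuity of $J^\psi$ in $\psi$ therefore yields its differentiability, together with the PG formula. This is the discounted form of the perturbation arguments of \citet{schweitzer} and \citet{cc}. Identity \eqref{eq:key} is its analogue for diffusions, and \eqref{eq:dynkin} takes the place of matrix inversion.

\section*{Appendix B. Proofs of Statements}

\subsection*{Proof of Lemma \ref{lem:bellman}}

Fix $\phi$, $(t,x)\in Q$ and $n$. By the Markov property,
\[
e^{-\beta(u-t)}J^\phi(u,\tX_u)+\int_t^ue^{-\beta(s-t)}f^\phi(s,\tX_s)\dd s
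\]
is the conditional expectation of the total reward in \eqref{eq:value} given the path up to time $u$. That reward is integrable by \eqref{eq:moment}, so this process is a continuous martingale. Stop it at $\tau=\tau_n\wedge(t+\delta)$, take expectations, and compare with \eqref{eq:dynkin} for $v=J^\phi$. This gives
\[
\E\int_t^\tau e^{-\beta(s-t)}(\G^\phi J^\phi+f^\phi)(s,\tX_s)\dd s=0 .
\]
The function $\G^\phi J^\phi+f^\phi$ is continuous, hence bounded on $K_n$, and $\tau_n>t$. Dividing by $\delta$ and letting $\delta\downarrow0$ shows that it vanishes at $(t,x)$. \qed

\subsection*{Proof of Theorem \ref{thm:pg}}

For $t=T$ both sides of both formulas vanish. Fix $\phi$ and $(t,x)\in Q$. Denote the right-hand side of \eqref{eq:averaged} by $\Gamma$. It is finite by Assumption \ref{ass:printed}(iv) and \eqref{eq:moment}.

\medskip
\noindent\emph{Proof of \eqref{eq:averaged}.} Let $\psi_k=\phi+\varepsilon_k\eta_k$, where $0<\varepsilon_k\to0$ and the $\eta_k$ are unit vectors converging to some $\eta$. Put
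\[
w_k=\frac{J^{\psi_k}-J^\phi}{\varepsilon_k},\qquad H_k=\frac{c^{\psi_k}-c^\phi}{\varepsilon_k}\circ D^{\psi_k}.
\]
Since the unit sphere is compact, it suffices to show that $w_k(t,x)\to\Gamma\circ\eta$ for every such sequence. By \eqref{eq:key} and \eqref{eq:dynkin},
\[
w_k(t,x)=\E\bigg[e^{-\beta(\tau_n-t)}w_k(\tau_n,\tX_{\tau_n})+\int_t^{\tau_n}e^{-\beta(s-t)}H_k(s,\tX_s)\dd s\bigg],
\]
where neither $\tX$ nor $\tau_n$ depends on $k$.

On $K_n$, the functions $H_k$ converge pointwise and boundedly to $R^\phi\circ\eta$, by Assumption \ref{ass:implicit}(i)--(ii) and \eqref{eq:R}. By Assumption \ref{ass:implicit}(iii), the $w_k$ are uniformly bounded on $K_n$ and $\limsup_k|w_k|\le\ell$. Bounded convergence and the reverse Fatou lemma give
\[
\limsup_{k\to\infty}\big|w_k(t,x)-\Gamma\circ\eta\big|\le\E\bigg[\ell(\tau_n,\tX_{\tau_n})+\int_{\tau_n}^T|R^\phi(s,\tX_s)|\dd s\bigg].
\]
The quantity in brackets is at most $C(1+\|\tX\|^\mu)$, and it tends to $\ell(T,\tX_T)=0$ as $n\to\infty$. By \eqref{eq:moment} and dominated convergence, its expectation tends to zero. Hence $g(t,x;\phi)$ exists and equals $\Gamma$.

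\medskip
\noindent\emph{Proof of \eqref{eq:pg}.} By It\^o's formula, $\dd J^\phi(s,X_s)=\mathcal L^{a_s}J^\phi\dd s+(\partial_xJ^\phi)^\top\sigma\,\dd W_s$. After the $\dd s$ terms are collected, the integral in \eqref{eq:pg} stopped at $\tau_n$ is
\begin{equation}
\label{eq:split}
\int_t^{\tau_n}e^{-\beta(s-t)}\check r^\phi\,\dd s+\int_t^{\tau_n}e^{-\beta(s-t)}S^\phi(\partial_xJ^\phi)^\top\sigma\,\dd W_s ,
\end{equation}
with the integrands evaluated at $(s,X_s,a_s)$. The function $(\partial_xJ^\phi)^\top\sigma$ is bounded on $K_n\times\A$, and Definition \ref{def:sample} gives
\[
\E\int_t^{\tau_n}|S^\phi|^2\dd s\le\int_t^T\E\big[(\mathbf 1_{K_n}I^\phi)(s,X_s)\big]\dd s\le T\max_{K_n}I^\phi<\infty .
\]
So the second term of \eqref{eq:split} has mean zero. Next, $\E\int_t^T|\check r^\phi|\dd s<\infty$ by Definition \ref{def:sample}, Assumption \ref{ass:printed}(iv) and \eqref{eq:moment}. The mean of the first term therefore converges to $\E\int_t^Te^{-\beta(s-t)}\check r^\phi\dd s$, which equals $\Gamma$ by Fubini's theorem and Definition \ref{def:sample}.

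If $I^\phi|\partial_xJ^\phi|^2$ has polynomial growth, then by \eqref{eq:moment} the stochastic integral is a square-integrable martingale on all of $[t,T]$, and no stopping is needed.

In the martingale measure model, the two integrals in \eqref{eq:split} become the discounted integrals of $R^\phi\dd s$ and of $\int_\A S^\phi(\partial_xJ^\phi)^\top\sigma\,M(\dd a,\dd s)$ along $\tX$. The same two bounds apply. \qed

\subsection*{Proof of Theorem \ref{thm:iff}}

Suppose \eqref{eq:averaged} holds. Assumption \ref{ass:printed}(iv) and \eqref{eq:moment} give $|g(t,x;\phi)|\le C(T-t)(1+|x|^\mu)$, with constants independent of $\phi$. The mean value theorem yields \eqref{eq:lip}.

Conversely, suppose \eqref{eq:lip} holds. Take $\psi_k,\varepsilon_k,\eta,w_k$ and $\Gamma$ as in the previous proof, and let $\tX^k$ solve \eqref{eq:relaxed} with parameter $\psi_k$. By \eqref{eq:R} and the continuity of $\partial_\phi c^\phi$, the function $R^\phi$ is continuous on $Q$, and
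\[
H_k'=\varepsilon_k^{-1}(c^{\psi_k}-c^\phi)\circ D^\phi\longrightarrow R^\phi\circ\eta\qquad\text{uniformly on each }K_n .
\]
For a continuous path $\omega$, put $F(\omega)=\int_t^Te^{-\beta(s-t)}R^\phi(s,\omega_s)\circ\eta\,\dd s$. Apply \eqref{eq:dynkin} to $w_k$ along $\tX^k$. Using \eqref{eq:swap}, \eqref{eq:lip} and the growth of $R^\phi$, we get for large $k$
\[
\big|w_k(t,x)-\E F(\tX^k)\big|\le T\sup_{K_n}|H'_k-R^\phi\circ\eta|+C\,\E\big[(T-\tau_n)(1+\|\tX^k\|^\mu)\big].
\]
Since $T-\tau_n\le(1+T\|\tX^k\|)/n$, the last term is $O(1/n)$ uniformly in $k$, by \eqref{eq:moment}. Thus $w_k(t,x)-\E F(\tX^k)\to0$.

Linear growth, \eqref{eq:moment} and the Burkholder--Davis--Gundy inequality give $\E|\tX^k_s-\tX^k_u|^4\le C|s-u|^2$ uniformly in $k$. The laws of the $\tX^k$ are therefore tight, by Kolmogorov's criterion. For $v\in C_c^\infty(\R^d)$, the functions $b^{\psi_k}\circ\partial_xv+\frac12\Sigma^{\psi_k}\circ\partial_x^2v$ are uniformly bounded. They converge to the corresponding continuous function for $\phi$, uniformly on $[t,T-\delta]\times\R^d$ for each $\delta>0$. Every limit point of the laws thus solves the martingale problem for $(b^\phi,\Sigma^\phi)$. It is then the law of a weak solution of \eqref{eq:relaxed} \citep[Section 5.4]{ks}, and by uniqueness it is the law of $\tX$.

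The functional $F$ is continuous and satisfies $|F(\omega)|\le C(1+\|\omega\|^\mu)$, so \eqref{eq:moment} provides uniform integrability. Hence $\E F(\tX^k)\to\E F(\tX)=\Gamma\circ\eta$, which proves \eqref{eq:averaged}. The derivation of \eqref{eq:pg} from \eqref{eq:averaged} used only Assumption \ref{ass:printed}.

For the last assertion, fix $\psi$ near $\phi$. Apply \eqref{eq:dynkin} with parameter $\psi$ to $J^\psi-J^\phi$, and let $n\to\infty$. The boundary term vanishes, because $J^\psi-J^\phi$ is continuous on $\bar Q$, has polynomial growth by \eqref{eq:value} and \eqref{eq:moment}, and is zero at $T$. The right-hand side of \eqref{eq:swap} is at most $C|\psi-\phi|(1+|x|^\mu)$ in absolute value. Now \eqref{eq:moment} gives \eqref{eq:lip}. \qed

\end{document}
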